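# Parity Graphs and the Optimality of Clique Covers in Two-Sender Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding, receivers that already hold some messages are served by coded broadcasts. With one sender and symmetric side information, the clique-cover scheme is optimal whenever the side-information graph is perfect. We ask which graphs keep this property however the messages are placed at two senders. We prove that the two-sender clique-cover scheme of Thapa, Ong, and Johnson is optimal for every placement on every induced subgraph if and only if the graph is a parity graph. We extend this characterization to digraphs. For parity graphs, which include all bipartite and all distance-hereditary graphs, we determine the entire two-sender capacity region, with nonlinear codes allowed. It is achieved by time sharing among cliques. On perfect graphs, in contrast, two-sender clique covers can lose a factor arbitrarily close to 3/2 even with time sharing, and they never lose more. Finally, with three or more senders, time sharing among cliques achieves the capacity region for every placement if and only if the graph has no induced four-vertex path and no induced pair of disjoint edges.

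## I. Introduction

Index coding, introduced by Birk and Kol [1], uses the messages that receivers already know to shorten a broadcast. Its most basic scheme is the clique cover. The receivers are divided into groups whose members know one another's requested messages, and one XOR is sent per group. When the side information is symmetric and forms a perfect graph, no single-sender code does better [2].

When messages are stored at several senders, a group can be served this way only if one sender stores all of its messages. Multi-sender index coding was introduced by Ong, Ho, and Lim [3]. For two senders, Thapa, Ong, and Johnson [4] recorded the restriction in a *sender-constraint graph* and extended the clique-cover scheme accordingly. They proved the scheme optimal for a disjoint union of cliques, each stored at one sender. Arunachala, Aggarwal, and Rajan [5] later pointed out that [4] neither identifies a nontrivial class on which its schemes are optimal nor quantifies their gap to optimality.

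Subsequent exact results mostly restrict the placement or the number of messages. The works [5], [6] divide the messages into two private classes and one common class. They express the two-sender rate through single-sender rates when, from each class to each other class, either all side-information arcs are present or none are. They also handle some partial interactions, including acyclic ones. General partial cyclic interactions are left open in [6]. For any number of senders, Sadeghi, Arbabjolfaei, and Kim [7] found the capacity region for three messages, and Liu et al. [8] found the sum capacity for four messages with equal link capacities. Li, Ong, and Johnson [9] improved the achievable rates through cooperation among the senders.

In this paper, we look for the two-sender counterpart of perfect graphs. Which side-information patterns make clique covers optimal *wherever the messages are stored*? To our knowledge, this question has not been asked before. A characterization in the same spirit, for a different model, is the theorem of Yi et al. [10] on orthogonal access in chordal bipartite interference networks.

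### A. Our contributions

We state the results here for symmetric side information. Section III also treats one-way side information.

We first prove that the two-sender clique cover is optimal for every placement on every induced subgraph exactly when the graph is a parity graph (Theorem 1). We next determine the two-sender capacity region of every parity graph, for every placement, with unequal message lengths and a separate rate for each sender (Theorem 2). These instances have unbounded size and include partial cyclic interactions. We then show that perfection is not enough: the supremum of the factor lost by two-sender clique covers on perfect graphs is exactly 3/2 (Theorem 3). Finally, we give the corresponding characterizations for three or more senders (Theorem 4 and Corollary 2). We do not characterize all graphs on which *time-shared* clique covers are optimal for two senders.

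Our converses start from the standard polymatroidal constraints [7], [8], [11]. The main new step is to combine these constraints along two coupled colorings of the graph, one for each sender. On the graph-theoretic side, Lemma 2 resembles Jansen's characterization of parity graphs by the perfection of their Cartesian product with an edge [12]. It also resembles the characterization of co-Meyniel graphs through precoloring extension [13]. Lemma 3 is a coupled version of Preissmann's locally perfect colorings [14].

## II. Problem Setup and Definitions

Write $[n]=\{1,\dots,n\}$ and $w(B)=\sum_{i\in B}w_i$. The setup is as follows.

- There are messages $x_i\in\{0,1\}^{w_i}$ for $i\in V=[N]$. Length zero is allowed.
- Sender $S_s$, for $s\in[k]$, stores the messages indexed by $\mathcal M_s\subseteq V$, where $\bigcup_s\mathcal M_s=V$. These sets form the *placement*. We take $k=2$ unless stated otherwise.
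- Receiver $i$ requests $x_i$. It knows $x_j$ exactly when $i\to j$ is an arc of a loopless digraph $D$ on $V$.

For two senders, the private sets are $\mathcal P_1=\mathcal M_1\setminus\mathcal M_2$ and $\mathcal P_2=\mathcal M_2\setminus\mathcal M_1$. The common set is $\mathcal P_c=\mathcal M_1\cap\mathcal M_2$.

**Definition 1 (Code and capacity region).** In a $(w,R)$ *code*, each sender $S_s$ broadcasts $R_s$ bits computed by an arbitrary function of its messages. Every receiver must always recover its request from the broadcasts and its side information. The *capacity region* $\mathscr C$ is the closure of the set of positive multiples of pairs $(w,R)$ for which a code exists.

**Definition 2 (Optimal broadcast rate).** The rate $\beta_t$ is the minimum of $\sum_sR_s/t$ over codes with all $w_i=t$, and $\beta=\inf_t\beta_t$.

### A. Graphical representation

The *mutual graph* $G$ of $D$ has an edge $ij$ when both $i\to j$ and $j\to i$ are arcs. The remaining arcs are *one-way*. Let $\Gamma(i)$ be the neighborhood of $i$ in $G$, and let $\Gamma(I)=\bigcup_{i\in I}\Gamma(i)$. Cliques and independent sets are taken in $G$ unless another graph is named. The symbols $\alpha$, $\omega$, and $\chi$ denote the independence, clique, and chromatic numbers.

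**Definition 3 (Reducible digraph).** The digraph $D$ is *reducible* if its one-way arcs contain no directed cycle and $\Gamma(v)\subseteq\Gamma(u)$ for every one-way arc $u\to v$.

Every symmetric digraph is reducible, and reducibility passes to induced sub-digraphs.

The sender-constraint graph $G_o$ of [4] consists of all edges between $\mathcal P_1$ and $\mathcal P_2$. Put
$$G^*=G-E(G_o).$$
This is the complement of the graph $U_{\bar D,G_o}$ in [4]. Its cliques are the cliques of $G$ that lie in $\mathcal M_1$ or in $\mathcal M_2$. The *two-sender clique-cover number* $\ell_{\mathsf{CL}}(D,G_o)$ is the least number of these cliques that cover $V$. Sending one XOR per clique gives $\beta\le\beta_t\le\ell_{\mathsf{CL}}$ [4].

**Definition 4 (Time-shared clique cover).** The region $\mathscr R_{\mathsf{CL}}$ consists of the nonnegative pairs $(w,R)$ for which there are numbers $z_{s,K}\ge0$, indexed by senders $s$ and cliques $K\subseteq\mathcal M_s$, with
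$$\sum_K z_{s,K}\le R_s\quad\text{for all }s,\qquad \sum_s\sum_{K\ni i}z_{s,K}\ge w_i\quad\text{for all }i.$$

This is the multi-sender form of the fractional clique cover [11]. It is a rational polyhedral cone. Splitting messages and sending XORs shows that $\mathscr R_{\mathsf{CL}}\subseteq\mathscr C$.

### B. Perfect graphs and parity graphs

A graph is *perfect* if $\chi=\omega$ on every induced subgraph. It is a *parity graph* if any two induced paths with the same ends have lengths of the same parity. Both properties pass to induced subgraphs.

A *split* of a connected graph is a partition of its vertices into sets $A$ and $B$, each of size at least two, such that the edges between them are exactly $A'\times B'$ for some $A'\subseteq A$ and $B'\subseteq B$. Given a split, form $G_A$ from $G[A]$ by adding a vertex $v_B$ with neighborhood $A'$. Form $G_B$ from $G[B]$ by adding a vertex $v_A$ with neighborhood $B'$. Both are isomorphic to proper induced subgraphs of $G$.

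We use four published facts.

- **(F1)** The complement of a perfect graph is perfect. In a perfect graph, the least total weight of a fractional cover of $w\ge0$ by cliques is the maximum of $w(I)$ over independent sets $I$ [15].
- **(F2)** A graph is a parity graph if and only if every odd cycle of length at least five has two crossing chords [16].
- **(F3)** A connected parity graph is complete, is bipartite, or has a split [16], [17].
- **(F4)** A graph with at least two vertices and no induced four-vertex path is disconnected or is a *join*, meaning that its vertices divide into two nonempty parts with all edges between them present [18].

For $h:V\to\mathbb Z_{\ge0}$, an *$h$-coloring* with palette $[\lambda]$ gives each vertex $v$ a set $L(v)\subseteq[\lambda]$ of size $h(v)$, with disjoint sets on adjacent vertices. For any set-valued map $L$, we write $L(B)=\bigcup_{v\in B}L(v)$. For a weight function $h_j$, the largest $h_j$-weight of a clique contained in $B$ is denoted $\omega_j(B)$.

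## III. Results

### A. Entropy constraints

Fix a $(w,R)$ code. Let the messages $X_i$ be independent and uniform, and let $Y=(Y_1,\dots,Y_k)$ be the broadcasts. For $B\subseteq V$, define
$$g(B)=H(Y\mid X_{V\setminus B}).$$

**Lemma 1.** *Let $D$ be reducible. For any number of senders,*
$$H(X_i\mid Y,X_{\Gamma(i)})=0\quad\text{for all }i.\tag{1}$$
*The function $g$ is nondecreasing and submodular, and $g(\emptyset)=0$. If $I$ is independent and $B$ is disjoint from $I\cup\Gamma(I)$, then*
$$g(B\cup I)=g(B)+w(I).\tag{2}$$
*For two senders, we also have $g(V)\le R_1+R_2$, $g(\mathcal P_s)\le R_s$, and*
$$g(A_1\cup A_2)=g(A_1)+g(A_2)\quad\text{for }A_s\subseteq\mathcal P_s.\tag{3}$$

*Proof.* Order the vertices so that $v$ precedes $u$ whenever $u\to v$ is one-way. We prove (1) in this order. For a one-way arc $u\to v$, the message $X_v$ is determined by $(Y,X_{\Gamma(v)})$, and hence by $(Y,X_{\Gamma(u)})$. Thus $(Y,X_{\Gamma(u)})$ determines all the side information of receiver $u$, and so determines $X_u$.

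For $i\notin B$, independence of the messages gives
$$g(B\cup\{i\})-g(B)=w_i-H\big(X_i\mid Y,X_{V\setminus(B\cup\{i\})}\big).$$
The right side is nonnegative and nonincreasing in $B$, which proves monotonicity and submodularity. By (1), it equals $w_i$ when $B\cap\Gamma(i)=\emptyset$. Adding the vertices of $I$ one at a time proves (2).

Given the messages outside $\mathcal P_s$, only $Y_s$ is random, so $g(\mathcal P_s)\le R_s$. Given the messages outside $A_1\cup A_2$, each $Y_s$ is a function of $X_{A_s}$ alone, which proves (3). The remaining statements are immediate. ∎

If $I$ is independent in $G^*$, then $I\cap\mathcal P_c$ has no $G$-neighbor in $I$, and each $I\cap\mathcal P_s$ is independent in $G$. Equations (2) and (3) then give $g(I)=w(I)$. Consequently,
$$\alpha(G^*)\le\beta(D,G_o)\quad\text{for reducible }D.\tag{4}$$

*Remark.* All our converses also hold for vanishing error probability. Pass to a subsequence of codes along which all normalized joint entropies converge. Fano's inequality gives the decoding equalities in the limit, and our proofs apply to the limiting entropies.

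### B. Clique cover and its relation to parity graphs

We first determine when the sender constraint preserves perfection.

**Lemma 2.** *If $G$ is a parity graph, then $G^*$ is perfect for every two-sender placement. Otherwise, some placement gives $G^*$ an induced odd cycle of length at least five.*

*Proof.* Let $G$ be a parity graph. We prove the following claim by induction on the number of vertices.

> If $h_1,h_2:V\to\mathbb Z_{\ge0}$ satisfy $\omega_1(V),\omega_2(V)\le\lambda$, then there are $h_s$-colorings $L_s$ with palette $[\lambda]$ such that, for each $v$, one of $L_1(v)$ and $L_2(v)$ contains the other.

Components can be treated separately, so (F3) leaves three cases.

If $G$ is complete, give the vertices disjoint sets of sizes $\min\{h_1(v),h_2(v)\}$. For each $s$ separately, enlarge these to disjoint sets of sizes $h_s(v)$. At each vertex, at least one of the two sets has not been enlarged.

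If $G$ is bipartite, use initial segments of $[\lambda]$ on one side and final segments on the other.

If $G$ has a split, set
$$h_s(v_A)=\omega_s(A'),\qquad h_s(v_B)=\lambda-\omega_s(A').$$
Since $\omega_s(A')+\omega_s(B')\le\lambda$, the induction hypothesis applies to both $G_A$ and $G_B$. The two sets $[\lambda]\setminus L_s(v_B)$ are nested, and they have the same respective sizes as the two nested sets $L_s(v_A)$. One permutation of the colors of $G_B$ therefore makes
$$L_s(v_A)=[\lambda]\setminus L_s(v_B)\quad\text{for both }s.$$
Now $L_s(A')$ lies inside $L_s(v_A)$, while $L_s(B')$ is disjoint from it. The colorings of $A$ and $B$ thus combine, proving the claim.

Apply the claim with $h_s$ the indicator of $\mathcal M_s$ and $\lambda=\omega(G^*)$. It gives colorings of $G[\mathcal M_1]$ and $G[\mathcal M_2]$ that agree on $\mathcal P_c$. Together they color $G^*$, so $\chi(G^*)=\omega(G^*)$. The same argument applies to every induced subgraph, and hence $G^*$ is perfect.

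Now suppose that $G$ is not a parity graph. By (F2), choose a shortest odd cycle $C$ of length at least five with no crossing chords. Each chord divides $C$ into an odd and an even cycle, and the odd one must be a triangle by minimality. So each chord bypasses one vertex of $C$.

If there are two chords, they bypass nonconsecutive vertices, because they do not cross. Taking both shortcuts gives an odd cycle of length $|C|-2$ with no crossing chords, so $|C|=5$. In that case there are exactly two chords, and they share an end.

In all cases, then, some vertex $u$ of $C$ lies on every chord. Let $\mathcal P_1=\{u\}$, and let $\mathcal P_2$ consist of the other ends of the chords. Then $C$ is an induced cycle of $G^*$. ∎

Taking $\mathcal P_1=\mathcal P_2=\emptyset$ recovers the known fact that parity graphs are perfect.

**Theorem 1.** *For a digraph $D$, the following are equivalent.*

1. *For every induced sub-digraph of $D$ and every two-sender placement of its messages, $\beta=\ell_{\mathsf{CL}}$.*
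2. *The digraph $D$ is reducible, and its mutual graph is a parity graph.*

*In that case, $\beta(D,G_o)=\beta_t(D,G_o)=\alpha(G^*)$ for every placement and every $t$.*

*Proof.* Assume statement 2, which passes to induced sub-digraphs. Lemma 2 and (F1) give $\ell_{\mathsf{CL}}=\alpha(G^*)$. Together with (4), this proves statement 1 and the final assertion.

Conversely, statement 2 can fail in three ways.

(a) Suppose that $u\to v$ is one-way and $z\in\Gamma(v)\setminus\Gamma(u)$. On $\{u,v,z\}$, take $\mathcal M_1=\{u,v\}$ and $\mathcal M_2=\{u,z\}$. Neither sender stores a clique of size two, so $\ell_{\mathsf{CL}}=3$. Each receiver knows at least one of the three messages. The tree code $(x_u\oplus x_v,\ x_u\oplus x_z)$, of the kind used in [3], therefore gives $\beta\le2$.

(b) Suppose that (a) does not occur, but the one-way arcs contain a directed cycle of length $n$. All its vertices have the same neighborhood in $G$, so they are independent. Restrict to these vertices and store their messages at one sender. Then $\ell_{\mathsf{CL}}=n$, whereas $n-1$ XORs of consecutive messages serve every receiver.

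(c) Suppose that $G$ is not a parity graph. Restrict to the odd cycle and placement given by Lemma 2, and let $n$ be the cycle's length. Then $\ell_{\mathsf{CL}}=(n+1)/2$. Giving each edge of the cycle weight $1/2$ shows that $\beta\le n/2$. ∎

### C. The capacity region for parity graphs

Independent sets determine the sum rate in Theorem 1. To bound the tradeoff between the two senders, we use two colorings with palettes of different sizes. A *matching* between the palettes is a set of pairs in $[\lambda_1]\times[\lambda_2]$ in which no first coordinate and no second coordinate repeats.

**Lemma 3.** *Let $G$ be a parity graph. Let $h_0,h_1,h_2:V\to\mathbb Z_{\ge0}$ satisfy $h_0\le\min\{h_1,h_2\}$ and $\omega_s(V)\le\lambda_s$ for $s=1,2$. Then there are $h_s$-colorings $L_s$ with palettes $[\lambda_s]$, and matchings $\pi(v)\subseteq L_1(v)\times L_2(v)$ of size $h_0(v)$, such that for every vertex $p$:*

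- *$|L_s(\Gamma(p))|=\omega_s(\Gamma(p))$ for $s=1,2$;*
- *$\pi(\Gamma(p))$ is a matching of size $\omega_0(\Gamma(p))$.*

*Proof.* We again use induction, treating components separately and applying (F3). If $G$ is complete, any colorings and any matchings of the required sizes work.

If $G$ is bipartite, put $L_s(v)=[h_s(v)]$ and $\pi(v)=\{(j,j):j\in[h_0(v)]\}$ on one side. On the other side, do the same after reversing the order of each palette. Every neighborhood lies in one side, where the sets of each kind form a chain under inclusion. Both conclusions follow.

If $G$ has a split, set $h_j(v_A)=\omega_j(A')$ and $h_j(v_B)=\omega_j(B')$ for $j=0,1,2$. The hypotheses hold in $G_A$ and $G_B$, so apply induction to each. Call $(L_1(T),L_2(T),\pi(T))$ the *block* of a vertex set $T$.

In $G_A$, the neighborhood of $v_B$ is $A'$. Hence the blocks of $A'$ and $\{v_B\}$ use disjoint colors, and each consists of two color sets and a matching between them. Their respective sizes are
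$$\big(\omega_1(A'),\omega_2(A'),\omega_0(A')\big)\quad\text{and}\quad\big(\omega_1(B'),\omega_2(B'),\omega_0(B')\big).$$
The same statements hold for the blocks of $\{v_A\}$ and $B'$ in $G_B$. We can therefore permute the two palettes of $G_B$, separately, so that the block of $\{v_A\}$ equals that of $A'$ and the block of $B'$ equals that of $\{v_B\}$.

The colorings now combine into colorings of $G$. For $p\in A'$, the neighborhood in $G$ is obtained from the neighborhood in $G_A$ by replacing $v_B$ with $B'$. This changes neither its block nor its three maximum clique weights. The case $p\in B'$ is symmetric, and all other neighborhoods are unchanged. ∎

**Theorem 2.** *If $D$ is reducible and its mutual graph is a parity graph, then $\mathscr C=\mathscr R_{\mathsf{CL}}$ for every two-sender placement.*

*Proof.* Fix a $(w,R)$ code. By Farkas' lemma, it suffices to prove
$$\sum_{v\in V}y_vw_v\le\lambda_1R_1+\lambda_2R_2\tag{5}$$
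whenever $y,\lambda_1,\lambda_2$ are nonnegative and $y(K)\le\lambda_s$ for all cliques $K\subseteq\mathcal M_s$. These conditions define a rational cone, so we may assume that $y,\lambda_1,\lambda_2$ are integral. By symmetry, assume $\lambda_1\ge\lambda_2$.

Apply Lemma 3 with $h_0,h_1,h_2$ equal to $y$ on $\mathcal P_c,\mathcal M_1,\mathcal M_2$, respectively, and zero elsewhere. For $a\in[\lambda_1]$ and $b\in[\lambda_2]$, define
$$\begin{aligned}
J_a&=\{v\in\mathcal P_1:a\in L_1(v)\},& Q_b&=\{v\in\mathcal P_2:b\in L_2(v)\},\\
I_{ab}&=\{v\in\mathcal P_c:(a,b)\in\pi(v)\},& T_{ab}&=\Gamma(I_{ab})\cap\mathcal P_1.
\end{aligned}$$
Each vertex $v$ belongs to exactly $y_v$ of the sets $J_a$, $Q_b$, and $I_{ab}$.

For $T\subseteq\mathcal P_1$, let $d(T)=g(\mathcal P_1)-g(\mathcal P_1\setminus T)$. This function is nondecreasing. By submodularity of $g$, it is also superadditive on disjoint sets. We derive one inequality for each color, in such a way that the terms $d(T_{ab})$ cancel in the sum.

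*Colors of the first palette.* Fix $a$. The sets $T_{ab}$ are pairwise disjoint: a vertex $p$ in both $T_{ab}$ and $T_{ab'}$ would put $(a,b)$ and $(a,b')$ in the matching $\pi(\Gamma(p))$. They also avoid $J_a$, because $L_1$ is a coloring. Since $J_a$ is independent,
$$w(J_a)+\sum_b d(T_{ab})\le g(J_a)+d(\mathcal P_1\setminus J_a)=g(\mathcal P_1).\tag{6}$$

*Colors of the second palette.* Fix $b$. The sets $Q_b,I_{1b},\dots,I_{\lambda_1b}$ are pairwise disjoint, since each $\pi(v)$ is a matching. Their union is independent, since all its vertices have color $b$ under $L_2$. Put $B_0=Q_b$ and $B_a=B_{a-1}\cup I_{ab}$. Monotonicity, (2), and submodularity give, in that order,
$$\begin{aligned}
g(\mathcal P_1\cup B_a)&\ge g\big((\mathcal P_1\setminus T_{ab})\cup B_a\big)\\
&=g\big((\mathcal P_1\setminus T_{ab})\cup B_{a-1}\big)+w(I_{ab})\\
&\ge g(\mathcal P_1\cup B_{a-1})-d(T_{ab})+w(I_{ab}).
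\end{aligned}$$
By (2) and (3), $g(\mathcal P_1\cup B_0)=g(\mathcal P_1)+w(Q_b)$. Summing over $a$ therefore yields
$$w(Q_b)+\sum_a\big[w(I_{ab})-d(T_{ab})\big]\le g(V)-g(\mathcal P_1).\tag{7}$$

Add (6) over all $a$ and (7) over all $b$. The result is
$$\sum_v y_vw_v\le(\lambda_1-\lambda_2)g(\mathcal P_1)+\lambda_2g(V)\le(\lambda_1-\lambda_2)R_1+\lambda_2(R_1+R_2),$$
which is (5). ∎

**Corollary 1.** *Under the assumptions of Theorem 2, $(w,R)\in\mathscr C$ if and only if $w=w^1+w^2$, where each $w^s\ge0$ is supported on $\mathcal M_s$ and satisfies $w^s(I)\le R_s$ for every independent set $I$. Deleting all arcs between $\mathcal P_1$ and $\mathcal P_2$ does not change $\mathscr C$.*

*Proof.* Apply (F1) to the cliques used by each sender. None of these cliques meets both private sets. ∎

On parity graphs, it is therefore optimal to divide each common message between the senders and let each sender run its own single-sender code. We call this *separate coding*. It is the construction of [4, Prop. 2] with message splitting allowed.

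*Example.* Let $D$ be symmetric, and let $G$ be a path on $4m$ vertices with unit-length messages. Divide the path into $m$ consecutive blocks of four. In each block, let the two outer messages be common and the two inner messages be private to $S_1$. Clique covers achieve $(R_1,R_2)=(2m,0)$ and $(m,m+1)$. Give block $j$ the weights $y=(m+1-j,\ j,\ m+1-j,\ j)$. Then (5) reads
$$(m+1)R_1+mR_2\ge2m(m+1),$$
which is tight at both points. Thus the boundary can have any of the slopes $-(m+1)/m$, even for paths. Bounds on $R_1$, $R_2$, and $R_1+R_2$ alone do not describe the region.

### D. Clique cover on perfect graphs

If $D$ is reducible and $G$ is perfect, then (2) and (F1) show that separate coding achieves exactly $\mathscr R_{\mathsf{CL}}$, even when the senders use nonlinear codes. We now determine how much they can gain by coding jointly.

**Theorem 3.** *If $D$ is reducible and $G$ is perfect, then every two-sender placement satisfies*
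$$\ell_{\mathsf{CL}}(D,G_o)\le\tfrac32\,\beta(D,G_o).$$
*The constant is best possible, even with time sharing. For every $n\ge2$, there are a symmetric $D$ with perfect $G$ and a placement for which one-bit messages admit a linear code of length $2n$, while every time-shared clique cover has length at least $3n-2$.*

*Proof.* Covering $\mathcal M_1$ and $\mathcal P_2$ separately gives $\ell_{\mathsf{CL}}\le\alpha(G[\mathcal M_1])+\alpha(G[\mathcal P_2])$. The same bound holds with the senders exchanged. Each of the three numbers
$$\alpha(G[\mathcal M_1]),\qquad\alpha(G[\mathcal M_2]),\qquad\alpha(G[\mathcal P_1])+\alpha(G[\mathcal P_2])$$
is at most $\alpha(G^*)$. Adding the two bounds and using (4) gives $2\ell_{\mathsf{CL}}\le3\beta$.

For the construction, start with a complete bipartite graph on $n$ row nodes and $n$ column nodes. Attach $n-1$ pendant edges to each of these nodes. The messages are the $3n^2-2n$ edges:

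- $x_{ab}$ joins row $a$ to column $b$ and is common;
- $u_{ac}$, for $c\in[n]\setminus\{a\}$, is pendant at row $a$ and is private to $S_1$;
- $v_{bc}$, for $c\in[n]\setminus\{b\}$, is pendant at column $b$ and is private to $S_2$.

Each receiver knows exactly the edges disjoint from its own. Thus $G$ is the complement of the line graph of a bipartite graph, and it is perfect by König's theorem.

The cliques of $G$ are sets of disjoint edges. Every edge stored at $S_1$ meets a row node, and every edge stored at $S_2$ meets a column node. A clique stored at one sender therefore has at most $n$ members. Hence every time-shared cover has length at least $(3n^2-2n)/n=3n-2$.

For each $c\in[n]$, let $S_1$ and $S_2$ send, respectively,
$$\sigma_c=\bigoplus_{b}x_{cb}\ \oplus\ \bigoplus_{a\ne c}u_{ac},\qquad
\tau_c=\bigoplus_{b\ne c}\Big(v_{bc}\oplus\bigoplus_a x_{ab}\Big).$$
The receivers decode as follows.

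- The receiver of $u_{ac}$ knows every other term of $\sigma_c$.
- The receiver of $v_{bc}$ obtains $x_{ab}$ from $\sigma_a$ for each $a$. It then knows every term of $\tau_c$ except $v_{bc}$.
- The receiver of $x_{ab}$ obtains $\bigoplus_{b'}x_{ab'}$ from $\sigma_a$ and $\bigoplus_{b'\ne b}x_{ab'}$ from $\tau_b$. The XOR of these is $x_{ab}$.

This code has length $2n$. ∎

### E. Extension to three or more senders

Let $2K_2$ denote the graph consisting of two disjoint edges.

**Theorem 4.** *Fix $k\ge3$. We have $\mathscr C=\mathscr R_{\mathsf{CL}}$ for every $k$-sender placement if and only if $D$ is reducible and $G$ has no induced $2K_2$ and no induced four-vertex path.*

*Proof.* For necessity, we may restrict to any vertex subset by giving the other messages length zero. If $D$ is not reducible, use example (a) or (b) from the proof of Theorem 1. No sender stores a clique of size two there, so those codes also beat time sharing.

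Suppose instead that four vertices induce $2K_2$ or a path. The complement of this induced graph contains a spanning path. Store the three pairs of that path at three senders, and let each send the XOR of its pair. Every receiver knows one of the four messages, so these three symbols suffice. No sender stores a clique of size two, so time sharing needs four symbols.

For sufficiency, fix a $(w,R)$ code. For $U\subseteq[k]$, write $\bar U=[k]\setminus U$. Call $r\in\mathbb R^k$ *adequate* for $B\subseteq V$ if
$$r(U)\ge H(Y_U\mid Y_{\bar U},X_{V\setminus B})\quad\text{for all }U\subseteq[k].$$
An adequate vector is nonnegative and is also adequate for every subset of $B$. Moreover, $R$ is adequate for $V$.

We show by induction on $|B|$ that, if $r$ is adequate for $B$, then the messages in $B$ have a time-shared clique cover with sender loads at most $r$. The empty set is trivial. A disconnected graph without isolated vertices contains an induced $2K_2$. Hence, by (F4), a nonempty $G[B]$ is a join or has an isolated vertex.

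Suppose that $G[B]$ is a join of two parts. By induction, the parts have covers $z'$ and $z''$ with loads at most $r$. Pad both with empty cliques so that their loads equal $r$. For each $s$ with $r_s>0$, give the clique $K'\cup K''$ weight $z'_{s,K'}z''_{s,K''}/r_s$. This covers $B$ with loads $r$.

Suppose that $i$ is isolated in $G[B]$, and let $W$ be the set of senders that store $x_i$. Define
$$e(U)=r(U)-H(Y_U\mid Y_{\bar U},X_{V\setminus B},X_i).$$
This function is nonnegative and submodular, and $e(\emptyset)=0$. If $U\supseteq W$, then $X_i$ is independent of $(Y_{\bar U},X_{V\setminus B})$. By (1), it is determined by $(Y,X_{V\setminus B})$. Therefore
$$e(U)\ge I(X_i;Y_U\mid Y_{\bar U},X_{V\setminus B})=w_i\quad\text{for }U\supseteq W.\tag{8}$$

Choose a coordinatewise maximal $\rho\ge0$, supported on $W$, subject to $\rho(U)\le e(U)$ for all $U$. Every $s\in W$ lies in a set whose constraint is tight. By submodularity, a union of tight sets is tight. Thus some $U\supseteq W$ is tight, and (8) gives $\rho(W)\ge w_i$.

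Cover $x_i$ by giving the clique $\{i\}$ weight $\rho_s$ at each sender $s\in W$. The constraints on $\rho$ say exactly that $r-\rho$ is adequate for $B\setminus\{i\}$. Induction covers the remaining messages. ∎

The direct counterpart of Theorem 1, without time sharing, follows.

**Corollary 2.** *Fix $k\ge3$. The least number of cliques, each stored at one sender, needed to cover the messages equals $\beta$ for every induced sub-digraph and every $k$-sender placement if and only if $D$ is reducible and $G$ is complete bipartite apart from isolated vertices. Edgeless graphs are included.*

*Proof.* The examples in Theorem 4 show that $D$ must be reducible and that $G$ has no induced $2K_2$ or four-vertex path. A triangle is also excluded: when three senders store its three pairs, a cover needs two cliques, whereas time sharing achieves $3/2$. So $G$ has at most one component with an edge. By (F4), that component is a join, and a triangle-free join is complete bipartite.

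Conversely, these conditions pass to induced sub-digraphs. By Theorem 4, $\beta$ is the fractional clique-cover number of the spanning subgraph of $G$ formed by the edges stored at some sender. This subgraph is bipartite, so its fractional and integral clique-cover numbers agree. ∎
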